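# Leave-One-Out Cross-Validation Gets the Sign Wrong for Best-Subset Quantile Regression With Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

We study cross-validation for quantile regression when variable selection is repeated on every training sample. The covariates are independent Gaussian variables, the true model is sparse, and the errors are independent of the covariates, with a regular density and three moments. For the best subset of size $k$, leave-one-out cross-validation estimates the excess risk by asymptotically its negative. This holds when $k$ dominates $\log n$ and the true model size, $k=o(p)$, and $k\log(ep/k)=o(n)$. For $\log n\ll p\ll n$, the tuned estimator therefore has excess risk of exact order $p/n$. It is inconsistent when $p$ is proportional to $n$. A fixed number of folds attains the sparse rate up to logarithms. We also prove inconsistency for leave-one-out tuning of the global Smoothly Clipped Absolute Deviation (SCAD) minimizer, for log-concave errors of large scale and a large limiting ratio $p/n$. The proofs rest on a bound, valid for nonconvex penalties, that limits the overfitting detected by leave-one-out to the excess of training residuals near zero.

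KEY WORDS: Best subset; Check loss; Nonconvex penalty; Tuning parameter selection.

## 1. INTRODUCTION

Nonconvex penalties allow the structure of a conditional quantile function to be chosen from the data. Lian (2012) used two SCAD penalties to separate the zero, linear, and nonlinear components of an additive model. That article left open both the theory of cross-validation and the case of many covariates. We take up the two questions together in the simplest additive model,
$$Y_i=X_i^T\beta_0+\epsilon_i,\qquad P(\epsilon_i\le0\mid X_i)=\tau,\qquad i=1,\dots,n,\tag{1}$$
where each of the $p$ components is zero or linear. Can cross-validation tune a procedure that searches for the structure?

There are good reasons to expect leave-one-out to work. It is exactly unbiased for the expected risk at sample size $n-1$. For models listed in advance, it has optimality properties under squared loss (Li 1987) and check loss (Lu and Su 2015). Under suitable design conditions it remains consistent for convex estimators when $p$ is proportional to $n$. See Rad, Zhou, and Maleki (2020) for smooth losses, and Gibbs, Cherian, and Candès (2025) for the coverage of regression quantiles.

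Several failures are also known. The overselection studied by Shao (1993) concerns fixed $p$ and costs only $O(1/n)$ in risk. Criteria of $C_p$ type fail when minimized over all subsets (Birgé and Massart 2007), but they do not repeat the search after removing data. Kearns and Ron (1999) constructed empirical risk minimizers for which leave-one-out is inaccurate. Closest to our question, Breiman and Spector (1992) and Breiman (1996) found by simulation that leave-one-out tunes least squares subset selection less well than five- or ten-fold cross-validation, and Breiman attributed this to instability. We know of no earlier theorem giving the size of this loss.

We determine its order for quantile regression with independent Gaussian covariates and regular independent errors. For subset sizes that are large compared with $\log n$ and the true size, but small compared with $p$ and $n/\log(ep/k)$, leave-one-out misses asymptotically all of the overfitting. When $\log n\ll p\ll n$, the resulting risk has order $p/n$, as if no selection had been done.

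A rough calculation suggests that this could happen only for $k\ll\sqrt n$. Deleting an observation moves each standardized score by about $n^{-1/2}$, and the scores near the cutoff are about $1/k$ apart. Our results show that there is no such limit for the check loss. If the fit responded appreciably to individual observations, the kink of the loss would pull many residuals close to zero. We prove that there are too few nearly optimal subsets for any of them to have so many small residuals.

Section 2 states the results, Section 3 gives an example, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. CROSS-VALIDATION WITH REPEATED SELECTION

### 2.1 Penalized Estimation

Let $\psi(u)=\tau-I\{u\le0\}$ and $\rho(u)=u\psi(u)$. For a nonrandom penalty $\Lambda$, let $\hat\beta$ be a global minimizer of
$$H(\beta)=\sum_{i=1}^n\rho(Y_i-X_i^T\beta)+\Lambda(\beta).\tag{2}$$
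Let $\hat\beta_{-i}$ minimize $H_{-i}$, which drops the $i$th summand and keeps the penalty unchanged. Ties are broken lexicographically when the set of minimizers is compact, and by any fixed rule otherwise.

The best-subset estimator $\hat\beta_k$ has $\Lambda=0$ when $\|\beta\|_0\le k$ and $\Lambda=\infty$ otherwise. Here $\|\cdot\|_0$ counts nonzero entries. The SCAD estimator (Fan and Li 2001) has $\Lambda(\beta)=n\sum_jp_\lambda(|\beta_j|)$, where $p_\lambda(0)=0$ and, for a fixed $a>2$,
$$p_\lambda'(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\}.$$
The two-fold penalty of Lian (2012) takes this form on linear components.

### 2.2 Tuning Parameter Selection

Define the excess risk $\mathcal E(\beta)=E\{\rho(Y-X^T\beta)-\rho(\epsilon)\}$ for a new observation, and set
$$\mathrm{TR}=\frac1n\sum_i\{\rho(Y_i-X_i^T\hat\beta)-\rho(\epsilon_i)\},\qquad
\mathrm{CV}=\frac1n\sum_i\{\rho(Y_i-X_i^T\hat\beta_{-i})-\rho(\epsilon_i)\}.$$
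Subtracting $\rho(\epsilon_i)$ does not affect comparisons between candidates. Adding the optimality inequalities for $H$ and $H_{-i}$ gives
$$\mathrm{CV}\ge\mathrm{TR}.\tag{3}$$

Put $\kappa(k)=k\log(ep/k)/n$, which increases on $[1,p]$. Fix $M\ge1$, and let $\bar k$ be the largest $k\le\min(p,n-2)$ with $\kappa(k)\le M$. In particular, $\bar k=p$ when $p\le n-2$.

Let $\hat k$ minimize $\mathrm{CV}(k)$ over $0\le k\le\bar k$. Let $\hat k_V$ minimize the corresponding $V$-fold criterion, with balanced folds. In both cases the final estimator is refitted on the full sample.

### 2.3 Asymptotic Results

The observations are iid, and $p$ and $\beta_0$ may depend on $n$. Write $s=\|\beta_0\|_0$. We use the following assumptions.

(A1) $X\sim N(0,I_p)$, and $X$ is independent of $\epsilon$.

(A2) The error has a fixed Lipschitz density $f$, with $P(\epsilon\le0)=\tau\in(0,1)$, $f_0=f(0)>0$, and $E|\epsilon|^3<\infty$.

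(A3) $(s+\log n)/\bar k\to0$.

Put $\sigma^2=\tau(1-\tau)$ and $\theta=f_0/\sigma^2$. The Gaussian width of a set is $\omega(A)=E\sup_{b\in A}g^Tb$, where $g\sim N(0,I_p)$.

We count small residuals with the tent function
$$\chi(r)=\{1-\rho(r)/(2w)\}_+ .$$
Since $\int\chi=w/\sigma^2$, residuals with density $f_0$ near zero give $\chi$ the mean $\theta w$. The first theorem requires no convexity of the penalty.

**Theorem 1.** Assume (A1) and (A2). Let $\Lambda$ be lower semicontinuous, and let $\mathcal B=\{b:\Lambda(\beta_0+b)<\infty\}$ be nonempty and compact. Suppose that, for a constant $C$ and a sequence $\kappa\to0$,
$$\sup_{b\in\mathcal B}\|b\|\le C\sqrt\kappa,\qquad \omega(\mathcal B)\le C\kappa\sqrt n .$$
Let $w=W\kappa$, where $W\to\infty$ and $W\le\kappa^{-1/4}$, and define
$$\Pi=E\Big\{\frac1n\sum_i\chi(Y_i-X_i^T\hat\beta)\Big\}-\theta w .$$
Then $\mathrm{CV}-\mathrm{TR}=O_p(\Pi_+)+o_p(\kappa)$.

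The set $\mathcal B$ is a localization device. In our applications, the unrestricted fit and all its leave-one-out versions lie in such a set with high probability.

**Theorem 2.** Assume (A1) and (A2). If $(s+\log n)/k\to0$, $k/p\to0$, and $\kappa(k)\to0$, then
$$\mathcal E(\hat\beta_k)=\{1+o_p(1)\}\frac{\kappa(k)}\theta,\qquad
\mathrm{TR}(k)=-\{1+o_p(1)\}\frac{\kappa(k)}\theta,\qquad
\mathrm{CV}(k)=-\{1+o_p(1)\}\frac{\kappa(k)}\theta .$$
In particular, $\mathrm{CV}(k)/\mathcal E(\hat\beta_k)\to-1$ in probability.

*Remark 1.* The mean of $\mathrm{CV}(k)$ is an expected excess risk, so it is nonnegative. Theorem 2 shows that this unbiasedness depends on samples of vanishing probability. On a typical sample, the criterion treats added noise variables as an improvement.

Next we compare the two tuning rules on the same list of estimators.

**Theorem 3.** Assume (A1)–(A3).

(a) For every sequence $\alpha_n\to0$, with probability tending to one,
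$$\hat k\ge\alpha_n\bar k\qquad\text{and}\qquad\mathcal E(\hat\beta_{\hat k})\ge\alpha_n\min(1,p/n).$$
If $p=o(n)$, then also $\mathcal E(\hat\beta_{\hat k})=O_p(p/n)$.

(b) For every fixed $V\ge2$,
$$\mathcal E(\hat\beta_{\hat k_V})=O_p\{\kappa(s+\lceil\log n\rceil)\}=o_p\{\min(1,p/n)\}.$$

The risk bound in (a) says that $\min(1,p/n)/\mathcal E(\hat\beta_{\hat k})$ is bounded in probability. Part (b) is included for comparison. It uses the usual validation argument, as in van der Vaart, Dudoit, and van der Laan (2006).

**Theorem 4.** Assume (A1) and (A2), with $f$ log-concave, and let the errors in (1) be $\xi\epsilon_i$ for a constant $\xi$. Suppose that $p/n\to\gamma<\infty$ and $s=o(n)$. Let $\hat\lambda$ minimize the leave-one-out criterion of the SCAD estimator over $\lambda>0$, to within $1/n$.

For every $\delta>0$ there is a $\gamma_0$ such that, if $\gamma\ge\gamma_0$ and $\xi\ge\gamma^3$, then for some $c>0$,
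$$\liminf_nP(\|\hat\beta_{\hat\lambda}-\beta_0\|\ge c)\ge1-\delta .$$
In contrast, every nonrandom $\lambda$ with $n\lambda^2\to\infty$ and $s\lambda^2\to0$ gives a consistent estimator.

*Remark 2.* With $a$ fixed, the SCAD-penalized check loss is not scale equivariant. The condition on $\xi$ can be met just by changing the units of the response.

*Remark 3.* A longer candidate list does not repair the overfitting. Suppose we add global minimizers of any other penalized check losses, such as two-fold penalized additive splines. By (3), the selected fit $\hat m$ has $\mathrm{TR}$ no larger than $\mathrm{CV}(k)$ for each $k$. The proof of Theorem 3 and the Lipschitz property of $\rho$ then give
$$n^{-1}\sum_i|\hat m(X_i)-X_i^T\beta_0|\ge\alpha_n\min(1,p/n)$$
with probability tending to one, under (A1)–(A3).

## 3. AN EXAMPLE

Consider median regression with standard normal errors, fixed $s$, and $p=\lfloor n/2\rfloor$. Then $1/\theta=\sqrt{2\pi}/4$. For $k=\lfloor n^{3/4}\rfloor$, Theorem 2 gives, in probability,
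$$\mathcal E(\hat\beta_k)\sim\frac{\sqrt{2\pi}}{16}\,\frac{\log n}{n^{1/4}},\qquad
\mathrm{CV}(k)\sim-\frac{\sqrt{2\pi}}{16}\,\frac{\log n}{n^{1/4}} .$$
By Theorem 3, leave-one-out selects a number of variables of order $n$, and its excess risk does not vanish. Ten-fold cross-validation has excess risk $O_p(\log^2n/n)$. These are asymptotic statements, and we make no claim about their accuracy in small samples.

## 4. CONCLUSION

Repeating the variable search inside the leave-one-out loop removes the bias of the criterion. In the model studied here, it does not remove the overfitting on a typical sample. Changing the number of folds from ten to $n$ can turn a nearly parametric rate into inconsistency.

The results concern global minimizers, independent Gaussian covariates, and a model without an intercept. They do not describe local solutions returned by iterative algorithms, or the choice of the number of knots at fixed $p$. The argument uses the kink of the check loss and does not cover least squares. We leave open the SCAD estimator at moderate error scales, and the risk when $V$ grows more slowly than $n$.

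## APPENDIX

The letters $c$ and $C$ denote positive constants that may change between lines. We write $b=\beta-\beta_0$ and regard all criteria as functions of $b$. The vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. For the average $P_m$ over $m$ observations, put
$$Q_m(b)=P_m\{\rho(\epsilon-X^Tb)-\rho(\epsilon)\},\qquad z=P_m\psi(\epsilon)X .$$
Then $z=(P_m\psi^2/m)^{1/2}g$, with $g$ standard normal and independent of the errors. Also,
$$Q_m(b)=-z^Tb+P_mh(\epsilon,X^Tb),\qquad h(e,t)=\int_0^t(I\{e\le v\}-I\{e\le0\})\,dv,\tag{A.1}$$
where $0\le h(e,t)\le|t|I\{|e|\le|t|\}$. Taking expectations and using convexity,
$$\mathcal E=\tfrac12f_0\|b\|^2+O(\|b\|^3),\qquad c\min(\|b\|^2,\|b\|)\le\mathcal E\le C\|b\|^2.\tag{A.2}$$

We use three facts about widths. First, if $b_0\in A$, then $\omega(A)\ge E\{g^T(b-b_0)\}_+=\|b-b_0\|/\sqrt{2\pi}$ for all $b\in A$. Second, the Gaussian Poincaré and concentration inequalities therefore give
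$$E\{\sup_Ag^T(b-b_0)\}^2\le8\omega(A)^2,\qquad
P\{\sup_A|g^T(b-b_0)|\ge x\}\le2e^{-cx^2/\omega(A)^2}\tag{A.3}$$
for $x>2\omega(A)$. Third, within a ball of radius $R$, adding one point to a nonempty set raises its width by at most $R$.

**Proof of Theorem 1.** Let $R=C\sqrt\kappa$ be the assumed bound on the radius. Put
$$\ell_i(b)=\rho(\epsilon_i-X_i^Tb),\qquad e_i=\ell_i(\hat b_{-i})-\ell_i(\hat b),\qquad D_i=|X_i^T(\hat b-\hat b_{-i})|.$$
Then $\mathrm{CV}-\mathrm{TR}=n^{-1}\sum_ie_i$, and optimality gives
$$0\le H_{-i}(\hat b)-H_{-i}(\hat b_{-i})\le e_i\le D_i.\tag{A.4}$$
Steps 1 and 2 quantify the principle that near-minimizers of a noisy criterion lie close together (Kim and Pollard 1990; Caponnetto and Rakhlin 2006). Step 3 is a nonconvex counterpart of counting degrees of freedom by interpolated points (Li and Zhu 2008).

*Step 1: Adding observations.* Add $d$ independent observations with losses $\ell'_1,\dots,\ell'_d$, and define
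$$\Gamma_d=E\Big[H(\hat b)+\sum_l\ell'_l(\hat b)-\min_b\Big\{H(b)+\sum_l\ell'_l(b)\Big\}\ \Big|\ \text{original data}\Big]\ge0 .$$
If $b^+$ is the new minimizer, the expression inside the expectation is at most $\sum_l\{\ell_l'(\hat b)-\ell_l'(b^+)\}$. Exchangeability, (A.1), and (A.2) yield
$$E\Gamma_d\le d\,E\{\mathcal E(\hat b)-Q_{n+d}(b^+)\}\le d\{CR^2+\omega(\mathcal B)/\sqrt n\}\le Cd\kappa.\tag{A.5}$$

We claim that there is a $c_1>0$ with the following property. Let $A\subset\mathcal B$ be a finite set containing $\hat b$, on which $H\le H(\hat b)+\eta$. If $\omega(A)\le c_1\sqrt d$ and $R\sqrt d\le c_1$, then
$$\Gamma_d\ge c_1\sqrt d\,\omega(A)-\eta.\tag{A.6}$$

To prove this, let $\psi_l=\psi(\epsilon_l')$ and $g=\sum_l\psi_lX_l'/\|\psi\|$. Choose $\Delta\in A-\hat b$ to maximize $g^T\Delta$. Put $t_l=X_l'^T\hat b$ and $v_l=X_l'^T\Delta$. Then
$$\sum_l\{\ell'_l(\hat b)-\ell'_l(\hat b+\Delta)\}\ge\|\psi\|\,g^T\Delta-\sum_l|v_l|\,I\{|\epsilon'_l|\le|t_l|+|v_l|\}.$$
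Write $\omega=\omega(A)$. The first term has mean at least $\min(\tau,1-\tau)\sqrt d\,\omega$.

Given the signs of the new errors, their magnitudes are independent of $(t_l,v_l)$ and have bounded densities. So the last sum has mean at most $C\sum_lE(v_l^2+|v_lt_l|)$. Given the signs, the part of the new design matrix orthogonal to $(\psi_l)$ is independent of $g$. By (A.3),
$$\sum_lEv_l^2\le8\omega^2+d\min(2R,3\omega)^2,\qquad\sum_lEt_l^2\le dR^2 .$$
The last sum thus has mean at most $C(\omega^2+dR\omega)\le2Cc_1\sqrt d\,\omega$. A small $c_1$ gives (A.6).

*Step 2: Large displacements.* Let $u$ range over the numbers $2^jw\le c_2/\kappa$, $j\ge0$, where $c_2$ is a small constant. Put
$$T=(u/\kappa)^{1/4},\qquad d(u)=\lceil(6T/c_1)^2\rceil,\qquad G=\bigcap_u\{\Gamma_{d(u)}<u\}.$$
By (A.5), $P(G^c)\le C\sum_u(u/\kappa)^{-1/2}\le CW^{-1/2}$.

Fix $i$ and $u$, and condition on all observations except the $i$th. Define
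$$F_u=\{D_i>w,\ u\le\max(e_i,w)<2u\},\qquad A=\{b:H_{-i}(b)\le H_{-i}(\hat b_{-i})+2u\}.$$
On $F_u$, (A.4) gives $\hat b\in A$ and $D_i\ge u$. If $\omega(A)\le u/T$, then (A.3) bounds the conditional probability of $F_u$ by $2e^{-cT^2}$.

Otherwise, add points one at a time to obtain a finite $A_0\subset A$ that contains $\hat b_{-i}$ and has width $\omega_0\in[u/T,\,u/T+R]$. Except with probability $2e^{-cT^2}$, we have $|X_i^T(b-\hat b_{-i})|\le T\omega_0$ on $A_0$. When this bound and $F_u$ both hold, every $b\in A_0$ satisfies
$$H(b)-H(\hat b)\le2u+T\omega_0+e_i\le5T\omega_0 .$$

Now apply (A.6) to $A_0\cup\{\hat b\}$. Its conditions hold for small $c_2$, because
$$u/T+2R\le\sqrt{c_2}\,T+2R\le c_1\sqrt{d(u)},\qquad R\sqrt{d(u)}\le Cc_2^{1/4}.$$
We obtain $\Gamma_{d(u)}\ge T\omega_0\ge u$, so $G$ fails. In both cases, therefore, $P(F_u\cap G)\le2e^{-cT^2}$.

Finally, $e_i\le\ell_i(\hat b_{-i})$, which has a bounded third moment. Hence
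$$E[e_iI\{D_i>w\}I_G]\le\sum_u4ue^{-c\sqrt{u/\kappa}}+E[e_iI\{e_i>c_2/\kappa\}]=o(\kappa).\tag{A.7}$$

*Step 3: Small displacements.* Fix everything except $y=\epsilon_i$. Put $t_0=X_i^T\hat b_{-i}$, $t(y)=X_i^T\hat b$, and
$$J(y)=\chi(y-t(y))-\chi(y-t_0).$$
By (A.4), $J\ge0$. For $|y-t_0|\le2w$, we have $e_i(y)=2wJ(y)$.

Suppose that $y_1>t_0+2w$ and $|t(y_1)-t_0|\le w$. For $y\in(t_0+w,t_0+2w)$ and all $t$,
$$\rho(y-t)\ge\rho(y_1-t)-\tau(y_1-y),$$
with equality at $t=t(y_1)$. The minimizers at $y$ thus form a subset of those at $y_1$, and this subset contains the one chosen at $y_1$. The lexicographic rule chooses it again. Consequently $e_i(y)=e_i(y_1)$ on the whole interval, and
$$e_i(y_1)=2\int_{t_0+w}^{t_0+2w}J(y)\,dy .$$
The case $y_1<t_0-2w$ is symmetric.

Choose $c_0$ so that $f\ge f_0/2$ on $[-2c_0,2c_0]$. When $|t_0|\le c_0$, the last integral is at most $C\int Jf$. Also, $P(|t_0|>c_0)\le C\kappa$. It follows that
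$$E[e_iI\{D_i\le w\}]\le C\,EJ(\epsilon_i)+Cw\kappa .$$
Since $t_0$ is independent of $\epsilon_i$ and $f$ is Lipschitz,
$$E\chi(\epsilon_i-t_0)=\theta w+O\{w(w+R)\}=\theta w+o(\kappa).$$
Thus $EJ(\epsilon_i)=\Pi+o(\kappa)$. With (A.7), this gives $E[(\mathrm{CV}-\mathrm{TR})I_G]\le C\Pi_++o(\kappa)$. Markov's inequality completes the proof. □

The remaining proofs use a uniform expansion of a standard kind.

**Lemma A.1.** Assume (A1) and (A2). Let $n/3\le m\le n$, $1\le k\le p$, and $\kappa=\kappa(k)$. There are constants $C_0,\kappa_0>0$ such that, with $R=C_0\sqrt\kappa$, the following hold for all $\|b\|_0\le2k$ outside an event of probability $Ce^{-2n\kappa}$. Parts (b)–(d) require $\kappa\le\kappa_0$.

(a) $|z^Tb|\le f_0R\|b\|/4$.

(b) $P_m(X^Tb)^2\le4\|b\|^2$ and $|P_m\psi^2-\sigma^2|\le C\sqrt\kappa$.

(c) If $\|b\|\le2R$, then
$$|Q_m(b)+z^Tb-\tfrac12f_0\|b\|^2|\le\kappa^{6/5},\qquad P_mI\{|X^Tb|>2\kappa^{1/3}\}\le\kappa^{8/7}.$$

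(d) If $\|b\|\ge R$, then $Q_m(b)\ge f_0R^2/8$.

*Proof.* There are at most $e^{2n\kappa}$ supports of size $\min(2k,p)$. Parts (a) and (b) follow from a union bound, the usual tail bounds for the norms of Gaussian vectors and matrices, and Hoeffding's inequality.

For (c), take a net of mesh $\kappa^2$ on each support. The union of these nets has logarithmic size at most $Cnx$, where $x=\kappa\log(1/\kappa)$. At a net point, $Eh^q\le q!(CR)^{q+1}$. Bernstein's inequality bounds all deviations of $P_mh$ on the net by
$$C(\sqrt{R^3x}+Rx)=o(\kappa^{6/5}).$$
The $q$th moment of $(|X^Tb|-\kappa^{1/3})_+$ is at most $q!(CR)^q\kappa^2$. Its empirical mean is therefore at most $CRx=o(\kappa^{8/7+1/3})$ on the net. Both functions are 1-Lipschitz in $X^Tb$, so (b) extends the bounds off the net. Now (A.1), (A.2), and Markov's inequality give (c).

Parts (a) and (c) give (d) when $\|b\|=R$. Convexity along rays gives the rest. □

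Below, "with high probability" means with probability $1-o(n^{-2})$. Such bounds can be applied to all $n$ deleted samples at once. Their exceptional events contribute $o(\kappa)$ to $\Pi$.

**Proof of Theorem 2.** Write $\kappa=\kappa(k)$ and $L=\log(ep/k)\to\infty$, and let $S_0$ be the support of $\beta_0$. Since $b=0$ is feasible, Lemma A.1(d) places all full and deleted-sample minimizers in
$$\mathcal B=\{b:\|\beta_0+b\|_0\le k,\ \|b\|\le R\}.$$
This set has width at most $CR\sqrt{n\kappa}$, so Theorem 1 applies.

*Step 1: Training loss and risk.* We use $\binom pk\le e^{n\kappa}$ and the bound
$$P(\|g_S\|^2\ge kx)\le e^{-k(x-1-\log x)/2},\qquad |S|=k,\ x\ge1.\tag{A.8}$$
With high probability, $\max_{|S|=k}\|z_S\|^2\le\{2+o(1)\}\sigma^2\kappa$ and $\|z_{S_0}\|^2\le Ck/n=o(\kappa)$.

The number of $j$ with $g_j^2\ge2(L-\sqrt L)$ is binomial with mean at least $2k$. With high probability, we can choose a set $S_1$ of $k-s$ such indices. The vector $z_{S_1}/f_0$ is feasible, so Lemma A.1(c) gives $Q_n(\hat b)\le-\{1-o(1)\}\kappa/\theta$.

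Let $\hat S$ be a set of size $k$ containing the support of $\hat\beta_k$, and put $U=\hat S\cup S_0$. Then
$$Q_n(\hat b)=\tfrac12f_0\|\hat b-z_U/f_0\|^2-\|z_U\|^2/(2f_0)+o(\kappa).$$
Comparing these bounds gives $Q_n(\hat b)=-\{1+o(1)\}\kappa/\theta$. It also shows that both $\|\hat b\|^2$ and $\|\hat b_{\hat S}\|^2$ equal $\{2+o(1)\}\sigma^2\kappa/f_0^2$. The claims for $\mathrm{TR}$ and $\mathcal E$ follow from (A.2).

*Step 2: Small residuals for a fixed subset.* For $|S|=k$, let $\beta_0+b^S$ be the ordinary regression quantile on the variables in $S$.

We use the characterization of Koenker and Bassett (1978). Some solution interpolates a set $I$ of $k$ observations. A fit that interpolates exactly these observations, with residuals $r_i$, is optimal if and only if the equation
$$\sum_{i\in I}a_iX_{iS}=-\sum_{i\notin I}\psi(r_i)X_{iS}$$
has its solution in $[\tau-1,\tau]^k$. The fit is unique if that solution is interior. Under (A1) and (A2), boundary solutions and additional zero residuals have probability zero. In particular, $\hat b=b^{\hat S}$.

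Let $\mathcal F_S$ be generated by the design, $I$, the errors indexed by $I$, and the signs of the other residuals. Optimality depends on the remaining errors only through these signs. Given $\mathcal F_S$, those errors are therefore independent, each with density $f$ conditioned to the appropriate side of $t_i=X_i^Tb^S$.

If $|t_i|\le2\kappa^{1/3}$ and $r_i>0$, then
$$E\{\chi(r_i)\mid\mathcal F_S\}=\frac{\int_0^\infty\chi(r)f(t_i+r)\,dr}{\int_{t_i}^\infty f}=\theta w\{1+O(\kappa^{1/3})\}.$$
The same expansion holds when $r_i<0$.

For a sequence $\delta_n\to0$, define the $\mathcal F_S$-measurable event
$$A_S=\Big\{\|b^S\|\le R,\quad\|b^S_S\|^2\ge2(1-\delta_n)\sigma^2\kappa/f_0^2,\quad P_nI\{|X^Tb^S|>2\kappa^{1/3}\}\le\kappa^{8/7}\Big\}.$$
By Step 1, we can choose $\delta_n$ so that $A_{\hat S}$ holds with high probability. On $A_S$, the conditional mean of $P_n\chi(r)$ is at most
$$k/n+\kappa^{8/7}+\theta w(1+C\kappa^{1/3})=\theta w+o(\kappa).$$
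Bernstein's inequality gives, on $A_S$,
$$P\{P_n\chi(r)>\theta w+o(\kappa)+C(\sqrt{wx}+x)\mid\mathcal F_S\}\le e^{-nx}.\tag{A.9}$$

*Step 3: Few subsets can be selected.* Suppose that $A_S$ and the event of Lemma A.1 both hold. Replace the coordinates of $b^S$ in $S$ by those of $z_S/f_0$. The resulting vector has norm at most $2R$, so optimality and part (c) give
$$\|b^S_S-z_S/f_0\|^2\le4\kappa^{6/5}/f_0 .$$
Hence $\|g_S\|^2\ge\{2-o(1)\}kL$. By (A.8), there is a sequence $\delta_n'\to0$, with $\delta_n'\ge1/L$, such that
$$\sum_{|S|=k}P(A_S)\le e^{n\kappa}\{e^{-(1-\delta_n')n\kappa}+Ce^{-2n\kappa}\}\le2e^{\delta_n'n\kappa}.$$

Take $x=2\delta_n'\kappa$ in (A.9), multiply by $I_{A_S}$, take expectations, and sum over $S$. The total is at most $2e^{-k}$. Choose $W\to\infty$ with $W\delta_n'\to0$ and $W\le\kappa^{-1/4}$. The selected fit then has $P_n\chi\le\theta w+o(\kappa)$ with high probability. Thus $\Pi_+=o(\kappa)$, and Theorem 1 gives $\mathrm{CV}=\mathrm{TR}+o_p(\kappa)$. □

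**Proof of Theorem 3.** Under (A3), $\kappa(\bar k)\asymp\min(1,p/n)$. For $0<\alpha\le1$,
$$\alpha\kappa(k)\le\kappa(\alpha k)\le\alpha\log(e/\alpha)\,\kappa(k).$$

(a) Take $k=\lfloor\alpha_n'\bar k\rfloor$, where $\alpha_n'\to0$ so slowly that $\alpha_n=o(\alpha_n'^2)$ and $s+\log n=o(k)$. Theorem 2 and (3) give
$$\mathrm{TR}(\hat k)\le\mathrm{CV}(\hat k)\le\mathrm{CV}(k)=-\{1+o_p(1)\}\kappa(k)/\theta .$$
The training loss is nonincreasing in the subset size, and $\mathrm{TR}(\lfloor k/2\rfloor)=-\{1/2+o_p(1)\}\kappa(k)/\theta$. So $\hat k>k/2$ with probability tending to one.

By (A.1) and Lemma A.1(a), $-\mathrm{TR}(\hat k)\le C\kappa(\bar k)^{1/2}\|\hat b\|$. Hence $\|\hat b\|^2\ge c\alpha_n'^2\kappa(\bar k)$, and (A.2) gives the lower bound. If $p=o(n)$, the upper bound follows from $\mathrm{TR}(\hat k)<0$ and Lemma A.1(d) with $k=p$.

(b) Let $b_{v,k}$ be the fit without fold $v$, and put $k_1=\lceil C_1(s+\log n)\rceil$ for a large constant $C_1$. All statements below hold with probability tending to one.

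Given the training data, a validation summand is bounded in absolute value by $|X^Tb_{v,k}|$. A sub-Gaussian union bound and (A.2) show that each validation mean differs from $\mathcal E(b_{v,k})$ by at most
$$C\|b_{v,k}\|\sqrt{\log n/n}\le\tfrac12\mathcal E(b_{v,k})+C\log n/n .$$
Lemma A.1(d) gives $\mathcal E(b_{v,k_1})\le C\kappa(k_1)$. Therefore $\mathcal E(b_{v,\hat k_V})\le C\kappa(k_1)$ for every $v$.

For $k_1\le k\le\bar k$, let $k'=\lfloor\alpha k\rfloor$ for a small constant $\alpha$. In each training sample, at least $k'$ coordinates have $g_j^2\ge\log(ep/k')$, except with probability $e^{-ck'}$. Using these coordinates as in Step 1 of the previous proof shows that the centered training loss at size $k$ is at most $-c\kappa(k)$. Lemma A.1(a) then gives $\mathcal E(b_{v,k})\ge c\kappa(k)$, simultaneously over $k$ and $v$. It follows that $\kappa(\max(\hat k_V,k_1))\le C\kappa(k_1)$.

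Finally, apply Lemma A.1 to the full sample at a size $k_2$ for which $\kappa(k_2)$ is a sufficiently large bounded multiple of $\kappa(k_1)$. Then $\hat k_V\le k_2$ and $\|b_{1,\hat k_V}\|\le R/8$. By parts (a) and (c), the refit satisfies $Q_n(\hat b)\le Q_n(b_{1,\hat k_V})<f_0R^2/8$. Part (d) gives $\|\hat b\|<R$. □

**Proof of Theorem 4.** Divide the responses, the coefficients, and the objective by $\xi$. The errors are now $\epsilon_i$, and each coordinate has penalty $p_\lambda(\xi|\beta_j|)/\xi$. This penalty has slope $\lambda$ up to $\lambda/\xi$, and it equals $\nu=(a+1)\lambda^2/(2\xi)$ beyond $a\lambda/\xi$.

With high probability, the design matrix has norm at most $3\sqrt p$. If $0<|\hat\beta_j|\le\lambda/\xi$, stationarity gives $|\sum_ia_iX_{ij}|=n\lambda$, for a common vector with $|a_i|\le1$. Hence
$$\#\{j:0<|\hat\beta_j|\le\lambda/\xi\}\le9p/(n\lambda^2).\tag{A.10}$$

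Suppose first that $n\lambda^2\to\infty$ and $s\lambda^2\to0$. Comparison with $\beta_0$ shows that $Q_n(\hat b)\le s\nu\to0$ and that only $O_p(\lambda^{-2})$ coefficients exceed $\lambda/\xi$. With (A.10), this gives $\|\hat b\|_0=o_p(n)$. Lemma A.1(d) then gives consistency.

For the main claim, take
$$k=\lfloor n(\log\gamma)^{-A}\rfloor,\qquad L=\log(ep/k),\qquad\kappa=\kappa(k),$$
where $A\ge8$ is a constant chosen below. Define $t_*$ by $P(|g_1|>t_*)=k/p$, and choose $\lambda$ so that $\nu=t_*^2/(2\theta n)$.

It suffices to show that $\mathrm{CV}(\lambda)\le-\kappa/(2\theta)$ with limiting probability at least $1-\delta$. Indeed, (3) and (A.1) then give $\|\hat b_{\hat\lambda}\|\ge\kappa/(3\theta\|z\|)$. For fixed $\gamma$, the sequence $\kappa$ has a positive limit and $\|z\|^2\le2\gamma$ with high probability.

If the required bound failed for arbitrarily large $\gamma$, it would fail along a sequence on which $\gamma\to\infty$ and $n$ is as large relative to $\gamma$ as we wish. We work along such a sequence, and may assume $s\le n/\gamma$. Then $L\sim\log\gamma$ and
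$$t_*^2/2=\log(p/k)-\tfrac12\log L+O(1).$$
Steps 1–3 apply to both $m=n$ and $m=n-1$. The factor $m/n$ affects none of their estimates.

*Step 1: Reduction to a counting penalty.* Put $F(\beta)=Q_m(\beta-\beta_0)+\nu\|\beta\|_0$. For any SCAD minimizer $\hat\beta$, obtain $\tilde\beta$ by deleting the coefficients smaller than $a\lambda/\xi$ in absolute value. Then $\|\hat\beta-\tilde\beta\|^2\le C\gamma L/\xi$. The loss changes by at most $\zeta=C\sqrt{L/\gamma}$, which is smaller than every power of $1/L$.

The penalty is everywhere at most $\nu$. Comparison with a minimizer of $F$ therefore gives
$$F(\tilde\beta)\le\min F+\zeta.\tag{A.11}$$
It also shows that at most $C\zeta/\nu$ deleted coefficients exceed $\lambda/\xi$. Together with (A.10), this gives $\|\hat\beta-\tilde\beta\|_0=o(k)$.

Let $U$ be the support of $\tilde b$, and put $k'=\max(k,|U|)$. Comparison with $\beta_0$ gives
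$$-Q_m(\tilde b)\ge\nu|U|-C\zeta.\tag{A.12}$$
Since $-Q_m\le P_m\rho(\epsilon)\le C$ with high probability, we have $k'\le Cn/L$.

*Step 2: Excluding large models.* The density $f^*(y)=f_0e^{-\theta\rho(y)}$ agrees with $f$ at zero and has the same mass on each half-line. By log-concavity, $f-f^*$ is first nonnegative and then nonpositive as we move away from zero on either side.

For $t>0$, the ratio $f^*(y-t)/f^*(y)$ is constant on $y<0$ and nondecreasing on $y>0$. Its integral against $f-f^*$ is thus nonpositive. The case $t<0$ is symmetric. Hence, for every $t$,
$$E\exp[\theta\{\rho(\epsilon)-\rho(\epsilon-t)\}]\le1.\tag{A.13}$$

We now use a sample compression argument (Littlestone and Warmuth 1986). On a support of size $j$, some minimizer of $Q_m$ interpolates $j$ observations. For each possible support and set of observations, condition on those observations and apply (A.13) to the others. The interpolated observations contribute at most the sum of the $j$ largest values of $\rho(\epsilon_i)$. Log-concave errors have exponential tails, so this sum is at most $Cj\log(en/j)$.

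A union bound shows that, with high probability, for all $k\le j\le n/3$ and $\|b\|_0\le j$,
$$-\theta nQ_m(b)\le j\log(p/j)+C_2j\log(en/j).$$
The constant $C_2$ does not depend on $A$. Combining this with (A.12),
$$\log(k'/k)\le2\log L+C_2\log(en/k').$$
With $A=8(1+C_2)+2$, we conclude that $k'\le nL^{-7}$.

*Step 3: Size and loss of the fit.* Apply Lemma A.1 simultaneously at all sizes between $k$ and $nL^{-7}$. By (A.12) and part (d), the expansion in part (c) applies to $\tilde b$. Its error is $\kappa(k')^{6/5}=o(k'/n)$.

Let $S_*=\{j:|g_j|>t_*\}$. With high probability, $|S_*|=\{1+o(1)\}k$ and $P_m\psi^2=\sigma^2+O(n^{-1/3})$. Comparing with $\beta_0+z_{S_*}/f_0$ in (A.11) gives
$$\sum_{j\in U\triangle S_*}|g_j^2-t_*^2|=o(k').$$
For each fixed $\eta\in(0,1)$, with high probability at most $C\eta k$ indices satisfy $|g_j^2-t_*^2|\le\eta$. Thus $|U\triangle S_*|=o(k')$, and so $|U|=\{1+o(1)\}k$. By Step 1, (A.12), and Lemma A.1(d),
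$$\|\hat b\|_0\le\{1+o(1)\}k,\qquad Q_m(\hat b)\le-\{1-o(1)\}\kappa/\theta,\qquad\|\hat b\|\le R .$$

Theorem 1 therefore applies with $\mathcal B=\{\|b\|_0\le2k,\ \|b\|\le R\}$. For the full sample, parts (a) and (c) of the lemma also give $\|\hat b\|\ge c\sqrt\kappa$ and
$$z^T\hat b\ge\tfrac12f_0\|\hat b\|^2+\{1-o(1)\}\kappa/\theta\ge\{1-o(1)\}\sigma\sqrt{2\kappa}\,\|\hat b\|.\tag{A.14}$$

*Step 4: Small residuals.* Cover the vectors with norm at most $R$ and at most $\{1+o(1)\}k$ nonzero entries by a net of mesh $\kappa^3$, support by support. Since $\log(1/\kappa)=o(L)$, the net has logarithmic size at most $\{1+o(1)\}n\kappa$. Rounding $\hat b$ to the net preserves the final bound in (A.14). By Lemma A.1(b), it changes $P_n\chi$ by $o(\kappa)$.

Fix a nonzero net point $b$. Put $Z=X^Tb/\|b\|$, $v=\sqrt{2\kappa}/\sigma$, and $\chi=\chi(\epsilon-X^Tb)$. For $0<\eta<1$,
$$Ee^{v\psi(\epsilon)Z+\eta\chi}\le Ee^{v^2\psi(\epsilon)^2/2}+(e^\eta-1)E(e^{v|Z|}\chi)\le1+\kappa+C\kappa^2+(\eta+\eta^2)\theta w(1+C\sqrt\kappa).$$

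Take $\eta=c_3/W^2$ for a small constant $c_3$, and let $W\to\infty$ sufficiently slowly. By Markov's inequality, the probability that $b$ satisfies both the final bound in (A.14) and $P_n\chi\ge\theta w+\kappa/W$ is at most
$$\exp[-n\kappa\{1+cW^{-3}-o(1)\}].$$
We choose $W$ so slowly that $W^{-3}$ dominates the $o(1)$ terms here and in the size of the net. A union bound then gives $\Pi_+=o(\kappa)$. Theorem 1 yields $\mathrm{CV}(\lambda)\le-\{1-o_p(1)\}\kappa/\theta$, as required. □
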